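# In High Dimensions, Outliers Cost No More Than Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust mean estimators are often evaluated against the sample mean of the uncorrupted points. We ask when this benchmark can be met with no loss at all. Suppose that $k$ of $n$ points in $\mathbb R^d$ are placed by an oblivious adversary and the others are drawn from $\mathcal N(\mu,I)$. We show that in high dimensions the minimax squared error is *exactly* $d/(n-k)$, the error of an oracle that knows which points are corrupted. As $k/n\to0$, this equality has a sharp threshold at
$$d=\frac{2}{1-\ln 2}\,k\ln\frac nk ,$$
and we find the leading constant of the excess error for all $d$ of this order. A polynomial-time filter meets the benchmark once $d\ge(1+o(1))n$. Doing so in smaller dimension would recover a planted spike below the spectral threshold. Against an adaptive adversary, the benchmark is unattainable in every dimension.

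## 1 Introduction

Since the work of Huber [Hub64], robustness has been understood as something to be paid for. A statistician who cannot tell which observations are corrupted will keep some bad ones and discard some good ones. She should therefore expect to do worse than an oracle that deletes exactly the bad ones.

Diakonikolas, Kamath, Kane, Li, Moitra and Stewart [DKK+17] measured this price experimentally. They added independently generated noise to a Gaussian sample, ran their spectral filter, and plotted its *excess error* over the sample mean of the uncorrupted points. The excess was close to zero, and a footnote of theirs observes that an estimator might even do slightly better than the benchmark. Their theorems bound the total error up to constant factors, so they do not determine the quantity in the plots. This suggests a question:

> Can an estimator that is not told which points are corrupted be at least as accurate as the mean of the uncorrupted points, wherever the outliers are placed?

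We show that it can, and we determine how large the dimension must be.

### 1.1 Excess Error in Earlier Work

With an $\varepsilon$-fraction of outliers, the optimal squared error has order $d/n+\varepsilon^2$ [CGR18]. Efficient algorithms that come close to this rate began with [DKK+16, LRV16].

The sharpest comparisons with the clean sample mean that we know of are the following. Dalalyan and Minasyan [DM22] give an estimator whose leading constant tends to that of the sample mean as $\varepsilon\to0$. Chen, Ding, Majid and McKelvie [CDMM26] approximate the clean sample mean itself. Their distance is $\widetilde O(\varepsilon+\sqrt{\varepsilon d/n})$ in exponential time, and they give low-degree evidence that efficient algorithms must do worse. Iverson, Kamath, Mouzakis and Smith [IKMS26] show that this distance is optimal up to logarithmic factors. These results allow adaptive corruptions, and their bounds on the excess error are always positive. We restrict the adversary and obtain an excess of zero.

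Canonne, Hopkins, Li, Liu and Narayanan [CHL+23] separated oblivious from adaptive adversaries in mean *testing*, and found a computational gap in the oblivious case. They note that the two adversaries lead to the same sample complexity for estimation. Our results show that both phenomena reappear in estimation once one measures excess error.

The mechanism behind our results is Stein's: a small shrinkage toward any fixed point improves the sample mean [JS61]. It has been used to profit from auxiliary data of unknown relevance [BFM24, JMS24]. In those works the trusted sample is identified in advance, whereas here it is not.

### 1.2 Our Results

Our first contribution is an exact, finite-sample minimax risk. When $k/n$ is small and $d$ exceeds about $6.52\,k\ln(n/k)$, one estimator has smaller risk than the oracle for every placement of the outliers. The adversary then gains nothing over simply erasing $k$ points. Below this dimension no estimator matches the oracle. In sufficiently high dimension, the conclusion holds for every $k<n/2$.

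Our second contribution is a polynomial-time estimator with the same guarantee for $d$ slightly above $n$. A reduction shows that this second threshold is sharp for a small constant $k/n$, under a standard conjecture about spiked matrices. All of our other results are unconditional.

## 2 Formal Framework

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_T$ for the indicator of a set $T$. Throughout, $1\le k<n/2$ and
$$m=n-k,\qquad \varepsilon=k/n,\qquad L=\ln(1/\varepsilon),\qquad h(s)=\tfrac12(s-1-\ln s).$$
On $[1,\infty)$ the function $h$ is increasing and convex, with $h(1)=0$.

**Definition 2.1.** A *configuration* consists of a mean $\mu\in\mathbb R^d$, a set $B\subset[n]$ of size $k$, and arbitrary points $X_j$ for $j\in B$, called outliers. The inliers $X_i$, for $i\in S=[n]\setminus B$, are then drawn independently from $\mathcal N(\mu,I)$. An estimator, which may be randomized, sees $k$ and $X_1,\dots,X_n$. Its *risk* is $\mathbb E\|\widehat\mu-\mu\|^2$. We write $\mathcal R(n,k,d)$ for the infimum over estimators of the supremum of the risk over configurations.

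By conditioning, this model covers random outliers that are independent of the inliers, as in the experiments of [DKK+17]. We set $Y_i=X_i-\mu$ for all $i$, and write $\bar X_S$ for the mean of the inliers.

The oracle $\bar X_S$ has risk $d/m$. If all outliers are placed at the origin, we face the ordinary Gaussian problem with $m$ samples, in which the sample mean is minimax. Hence
$$\mathcal R(n,k,d)\ge d/m. \tag{1}$$

## 3 Exactly Optimal Robust Mean Estimation

Define
$$d_*=\frac{kL}{h(2)}=\frac{2k\ln(n/k)}{1-\ln2},$$
and let $t_*>1$ solve $d\,h(t_*)=kL$. Thus $t_*<2$ exactly when $d>d_*$.

**Theorem 3.1.** For every $\eta\in(0,1)$ there are $\varepsilon_0,c>0$ such that the following hold whenever $k\le\varepsilon_0n$.

1. If $d\ge(1+\eta)d_*$, some estimator has risk less than $d/m$ in every configuration. In particular, $\mathcal R(n,k,d)=d/m$.
2. If $d\le(1-\eta)d_*$, then $\mathcal R(n,k,d)\ge d/m+c\,kd/n^2$.
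3. If $d\ge\eta d_*$, then
$$\Big|\mathcal R(n,k,d)-\frac dm-(t_*-2)_+\frac{kd}{n^2}\Big|\le\eta\,\frac{kd}{n^2}.$$

The theorem covers every $k$ from a single outlier to a small constant fraction of the sample. The mean experiments of [DKK+17] use $n=10d/\varepsilon^2$. For small $\varepsilon$ this scaling falls under part 2, so the worst-case excess there is positive. It vanishes with *fewer* samples.

The estimator in Theorem 3.1 examines all subsets of the data. For efficient estimation we have the following.

**Theorem 3.2.** For every $\eta\in(0,1)$ there are $\varepsilon_0>0$ and a polynomial-time estimator with the following guarantees, in every configuration with $k\le\varepsilon_0n$.

1. If $d\ge(1+\eta)n$, its risk is less than $d/m$.
2. If $d\ge\eta n$, its risk is at most $d/m+\big((\sqrt{n/d}-1)_++\eta\big)kd/n^2$.

Exact optimality also persists up to the breakdown point. We have not optimized the dimension in this case.

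**Theorem 3.3.** There is a universal constant $C$ such that $\mathcal R(n,k,d)=d/m$ for all $k<n/2$ and $d\ge Cn^2\ln n$.

Our lower bounds use the *planted model of strength $\beta$*. In it, $B$ is a uniformly random $k$-set, $v\sim\mathcal N(0,\frac\beta kI)$, and
$$Y_i=\mathbf 1_B(i)\,v+Z_i,$$
where the $Z_i$ are standard Gaussian and all these choices are independent. Write $\widetilde Y=(Y_i-\bar Y)_{i\le n}$ for the centered data.

**Proposition 3.4.** Suppose an estimator has risk at most $d/m+a\,kd/(nm)$ in every configuration. For all $\beta,\delta>0$, one call to it produces from $\widetilde Y$ an estimate $\widehat v$ in the planted model with
$$\mathbb E\|\widehat v-v\|^2\le\Big(\frac{1+a}{\beta(1-\varepsilon)}+\delta\Big)\mathbb E\|v\|^2 .$$

The matrix $\widetilde Y$ follows a spiked Wishart model whose spectral threshold [BBP05] is $\beta(1-\varepsilon)=\sqrt{n/d}$. For fixed $\varepsilon$ and $d/n$, it is conjectured that below this threshold no polynomial-time algorithm improves on $\widehat v=0$ by a constant factor [LKZ17]. See [BBK+21, SW25] for low-degree evidence in spiked models. Under the conjecture, efficient estimators need $a\ge\sqrt{n/d}-1-o(1)$. Both parts of Theorem 3.2 are then sharp for small constant $\varepsilon$.

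Finally, the restriction to oblivious adversaries is necessary.

**Proposition 3.5.** If the outliers may depend on $\bar X_S$, then for all $n,k,d$ the minimax risk is at least $d/m+kd/(nm)$.

We now explain where the thresholds come from. Suppose we keep every inlier and give the outliers fixed weights $z_j\in[0,1]$ with sum $b$. A short calculation shows that the weighted mean beats the oracle if
$$\Big\|\sum_{j\in B}z_jY_j\Big\|^2<2bd .$$
For $b$ honest samples the left side would be about $bd$. Outliers are therefore useful until they exceed this value by a factor of two. The factor they can achieve without being noticed is $t_*$ against exhaustive search, and $1+\sqrt{n/d}$ against a spectral test. The two thresholds are the dimensions at which these factors equal two.

Three difficulties remain.

- The usual guarantee, that a filter removes more outliers than inliers, is too weak. Each lost inlier costs as much as an honest-looking outlier gains. We use constraints under which *all* inliers can be restored after shrinking the outliers' weights only slightly.
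- The weights depend on the inliers. We compute them on one set of coordinates and apply them to another.
- The gain tends to zero as the outliers move away. The loss on rare failure events must decay at the same rate, and we add a safeguard that ensures this.

The proofs are in Appendices A and B.

## 4 Filtering

### 4.1 The Template

Choosing weights subject to spectral constraints goes back to [DKK+16, SCV18]. Splitting the *samples* to preserve obliviousness appears in [CHL+23]; we split the coordinates. Our algorithm has constant parameters $t>1$, $\zeta\in(0,1/10)$ and $J\ge4$. It also uses a rule that assigns to $n$ points a compact set $\mathcal K\subset[0,1]^n$ of admissible weights.

> **Algorithm 1: Weights.** Input: $X_1,\dots,X_n\in\mathbb R^D$.
> 1. Form $\mathcal K$, and let $z\in\mathcal K$ minimize $\|\mathbf 1-z\|^2$.
> 2. Find a smallest ball that is centered at a data point and contains at least $m$ of the points. Let $X_0$ be its center, and let $T$ index $m$ points in it.
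> 3. If $\|\mathbf 1-z\|^2\le k$ and $z_i\|X_i-X_0\|^2\le200(tD+\ln n)$ for all $i$, return $z$. Otherwise return $\mathbf 1_T$.

> **Algorithm 2: Cross-fitted filter.** Input: $X_1,\dots,X_n\in\mathbb R^d$.
> 1. Split a uniformly random orthonormal basis into $J$ blocks of size $\lfloor d/J\rfloor$ or $\lceil d/J\rceil$.
> 2. For each block, let $P$ project onto its span and let $Q=I-P$. Run Algorithm 1 on $QX_1,\dots,QX_n$ to get $z$, and set $P\widehat\mu=P\sum_iz_iX_i/\sum_iz_i$.
> 3. Return $\widehat\mu$.

Algorithm 1 is run in dimension $D=\operatorname{rank}Q$. Once $d\ge J$, we have $D\ge(1-2/J)d\ge d/2$.

### 4.2 Choosing the Constraints

The first two rules need a rough center. It is supplied by the deterministic, weighted version of the second-moment filter of [DKK+17].

**Fact 4.1** ([SCV18]; see [ZJS22, Theorem 4.2]). Let $\varepsilon\le1/10$, and suppose that some $m$ of the $n$ points have empirical covariance at most $s^2I$. Given the points, $k$ and $s$, a polynomial-time algorithm returns a vector within $O(s\sqrt\varepsilon)$ of the mean of those $m$ points.

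Let $\theta$ be its output for $s^2=(\sqrt D+2\sqrt n)^2/m$, or $X_1$ if it gives no output. Put $x_i=X_i-\theta$.

**Subset rule** (Theorem 3.1). For $0\le u\le n$, define $t_u\ge1$ by $h(t_u)=(u/k)h(t)$, so that $t_k=t$. The constraints are
$$\Big\|\sum_{i\in U}z_ix_ix_i^T\Big\|\le(1+\zeta/2)\,t_{|U|}D\qquad\text{for all }U\subset[n].$$

**Spectral rule** (Theorem 3.2). Put $\beta=t-1$, $\gamma=(m-1)/D$ and $\lambda=t(1+\gamma/\beta)D$. The only constraint is
$$\Big\|\sum_iz_ix_ix_i^T\Big\|\le\lambda .$$
Step 1 of Algorithm 1 is then a semidefinite program. As is customary, we ignore rounding errors when discussing running time.

**Gram rule** (Theorem 3.3). Put $\Delta_{il}=\|X_i-X_l\|^2$ for $l\ne i$, and $\Delta_{ii}=2D$. Define
$$\nu_i=\operatorname{median}_l\Delta_{il}-D,\qquad \widehat G_{ij}=\tfrac12\big(\nu_i+\nu_j-\|X_i-X_j\|^2\big).$$
The constraint is $\operatorname{diag}(z)^{1/2}\,\widehat G\,\operatorname{diag}(z)^{1/2}\preceq tD\,I$.

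## A Omitted Details from Section 3: Upper Bounds

We argue along an arbitrary sequence of triples $(n,k,d)$, with $t,\zeta,J$ fixed. For Theorems 3.1 and 3.2 the sequence has $\varepsilon\to0$. For Theorem 3.3 it has $d/(n^2\ln n)\to\infty$. It suffices to prove each claim eventually along every such sequence. All estimates are uniform in the configuration.

*With high probability* (w.h.p.) means with probability $1-o(k^{-4})$. In particular, a failure probability $e^{O(k)-\Omega(N)}$ is small enough whenever $N/k\to\infty$.

We use the following standard facts [Ver18].

- Lipschitz functions concentrate in Gaussian space and on the sphere.
- An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+s$, except with probability $e^{-s^2/2}$.
- The unit sphere of $\mathbb R^a$ has a $\delta$-net of size at most $(3/\delta)^a$.

### A.1 Good Constraint Sets

For a configuration in $\mathbb R^D$, write
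$$M(z)=\sum_{j\in B}z_jY_jY_j^T,\qquad b=\sum_{j\in B}z_j,\qquad p=\mathbf 1-z .$$
Fix a $k$-dimensional subspace $V$ containing all $Y_j$ with $j\in B$, and let $P_V$ be the projection onto it. We write $(\mathbf 1_S,w)$ for the weights that equal $1$ on $S$ and $w$ on $B$.

**Definition A.1.** The set $\mathcal K$ is *good* if:

- (i) it contains $(\mathbf 1_S,w)$ whenever $w\in[0,1]^B$ and $\|M(w)\|\le D/2$;
- (ii) every $z\in\mathcal K$ with $\|p\|^2\le k$ satisfies $\|M(z)\|\le(1+\zeta)tD$;
- (iii) for every such $z$, it contains $(\mathbf 1_S,(1-\zeta)z_B)$.

**Lemma A.2.** The set $\mathcal K$ is good w.h.p. in each of the following cases:

- (a) the subset rule, if $\varepsilon\to0$ and $D\,h(t)\ge kL$;
- (b) the spectral rule, if $\varepsilon\to0$ and $t\ge1+\sqrt{n/D}+\zeta$;
- (c) the Gram rule, if $D/(n^2\ln n)\to\infty$.

**Proposition A.3.** Suppose that $d/k\to\infty$ and $\ln n=O(d)$. Suppose also that $\mathcal K$ is good w.h.p. in each dimension $D$ used by Algorithm 2. Put $t'=(1+\zeta)^2t+2\zeta$.

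If $t'<2$, the risk of Algorithm 2 is eventually less than $d/m$ in every configuration. If $t'\ge2$, it is at most
$$\frac dm+(t'-2+o(1))\frac{kd}{(1-\sqrt\varepsilon)^2n^2}.$$

We first deduce the upper bounds from these two statements.

*Proof of the upper bounds in Theorems 3.1–3.3.* The growth conditions of Proposition A.3 hold in each case. For Theorem 3.1, use that $kL\ge\ln n$ when $k\le n/e$.

For Theorem 3.1(1), choose $t<2$ and $J$ with $(1-2/J)(1+\eta)h(t)\ge h(2)$. Then choose $\zeta$ with $t'<2$. We have $Dh(t)\ge kL$, so Lemma A.2(a) and Proposition A.3 apply. Equality of the minimax risk follows from (1).

In Theorem 3.1(3), the number $t_*$ is bounded in terms of $\eta$. Choose $t\in[t_*+\eta/4,\,t_*+\eta/2]$ from a finite grid depending only on $\eta$. Take $J$ large enough that $Dh(t)\ge kL$, and $\zeta$ small enough that $t'\le t_*+3\eta/4$. Proposition A.3 gives the upper bound.

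Theorem 3.2 follows in the same way from Lemma A.2(b), with $1+\sqrt{n/d}$ in place of $t_*$.

For Theorem 3.3, use Lemma A.2(c) with $t=3/2$, $\zeta=1/20$ and $J=4$, so that $t'<2$. ∎

### A.2 Correctness of the Filter: Proof of Proposition A.3

We begin with the deterministic consequences of goodness.

**Lemma A.4.** If $\mathcal K$ is good, the minimizer $z$ in Step 1 of Algorithm 1 satisfies $\|p\|^2\le k$, and
$$\Big\|\sum_{j\in B}z_jY_j\Big\|^2\le(1+\zeta)tDb,\qquad\|p_S\|^2\le2\zeta b,\qquad b\ge\frac12\max_{j\in B}\min\Big\{1,\frac D{2\|Y_j\|^2}\Big\}.$$

*Proof.* Fix $j\in B$ and let $s=\min\{1,D/(2\|Y_j\|^2)\}$. By (i), $(\mathbf 1_S,se_j)\in\mathcal K$. Therefore
$$k-2b\le\|p_B\|^2\le\|p\|^2\le k-1+(1-s)^2\le k-s .$$
This gives $\|p\|^2\le k$ and $b\ge s/2$.

For a unit vector $u$, Cauchy–Schwarz gives $(\sum_Bz_j\langle Y_j,u\rangle)^2\le b\,u^TM(z)u$. With (ii), this proves the first displayed bound.

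Finally, compare $z$ with the point supplied by (iii). Minimality gives
$$\|p_S\|^2\le\sum_{j\in B}\big[(1-(1-\zeta)z_j)^2-(1-z_j)^2\big]\le2\zeta b.\qquad∎$$

We return to $\mathbb R^d$. Fix one block, of dimension $q=d-D$. Let $z$ be the weights returned for it, and let $N=\sum_iz_i$. Both branches of Step 3 give $\|p\|^2\le k$. Hence we always have
$$(1-\sqrt\varepsilon)n\le N\le n,\qquad\|p_S\|^2\le k-\|p_B\|^2\le2b. \tag{2}$$

Condition on $P$ and on the points $QX_i$. This fixes $z$, while the vectors $PY_i$ for $i\in S$ remain independent standard Gaussians in the block. Put $y=\sum_Bz_jY_j$. The conditional risk in the block is $(\|Py\|^2+q\sum_Sz_i^2)/N^2$.

Let $a=\sum_Sp_i$. Then
$$\sum_Sz_i^2=m-2a+\|p_S\|^2,\qquad\frac{N^2}m=\frac{(m+b-a)^2}m\ge m+2b-2a .$$
So the conditional risk exceeds $q/m$ by at most $F/N^2$, where
$$F=\|Py\|^2+q\|p_S\|^2-2qb. \tag{3}$$

We will compare both the gain and the loss with the deterministic number
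$$\varphi=\max_{j\in B}\min\{1,\ d/\|Y_j\|^2\}\in(0,1].$$

Let $r=\max_{i\in S}\|QY_i\|$. The ball in Step 2 has radius at most $2r$. It contains an inlier, because $m>k$. Thus its center is within $3r$ of $Q\mu$, and all its points are within $5r$ of $Q\mu$.

**The typical event.** Let $\mathcal G$ be the event that $\mathcal K$ is good, that $r^2\le8D+4\ln n$, and that
$$\|Pw\|^2/q\le(1+\zeta)\|Qw\|^2/D\qquad\text{for all }w\in\operatorname{span}\{Y_j:j\in B\}.$$
Given $P$, the projected data come from a configuration in dimension $D$. So the first condition holds w.h.p. by hypothesis. The second fails with probability at most $e^{-D/2}$. The third fails with probability $e^{O(k)-\Omega(d)}$, by concentration of random projections and a net of the span. Hence $\mathcal G$ holds w.h.p.

On $\mathcal G$, the minimizer passes the test in Step 3. Indeed, $\|p\|^2\le k$, and by (ii) each tested quantity is at most
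$$2z_i\|QY_i\|^2+18r^2\le4tD+20r^2\le200(tD+\ln n).$$
Applying Lemma A.4 to the projected data gives
$$F\le(t'-2)qb\quad\text{and}\quad\varphi/8\le b\le k\qquad\text{on }\mathcal G. \tag{4}$$

**The failure event.** In either branch of Step 3, every $j\in B$ satisfies
$$z_j\|QY_j\|^2\le K:=400(tD+\ln n)+25r^2 .$$
Put $\xi_j=\|Y_j\|^2/\|QY_j\|^2$, with $\xi_j=1$ if $Y_j=0$. Then $z_j\|Y_j\|^2\le K\xi_j$. Since $z_j\le1$ and $K\xi_j\ge d$,
$$\|z_jY_j\|^2\le\min\Big\{K\xi_j,\ \frac{(K\xi_j)^2}{\|Y_j\|^2}\Big\}\le(K\xi_j)^2\,\frac\varphi d .$$

We have $\mathbb E[K^4\mid P]=O(d^4)$. For $Y_j\ne0$, the variable $1/\xi_j$ has the $\mathrm{Beta}(D/2,q/2)$ distribution, so
$$\mathbb E\,\xi_j^4=\prod_{i=1}^4\frac{d-2i}{D-2i}=O(1).$$
By the triangle inequality in $L^4$, it follows that $(\mathbb E\|y\|^4)^{1/2}=O(k^2d\varphi)$.

By (2) and (3), we always have $F\le\|y\|^2$. Cauchy–Schwarz now gives
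$$\mathbb E\Big[\frac F{N^2}\,\mathbf 1_{\mathcal G^c}\Big]\le O\Big(\frac{k^2d\varphi}{n^2}\Big)\Pr[\mathcal G^c]^{1/2}=o\Big(\frac{q\varphi}{n^2}\Big). \tag{5}$$

If $t'<2$, then (4) and (5) show that
$$\mathbb E[F/N^2]\le-\Big(\frac{2-t'}8-o(1)\Big)\frac{q\varphi}{n^2}<0 .$$
If $t'\ge2$, they show that $\mathbb E[F/N^2]\le(t'-2+o(1))\,qk/((1-\sqrt\varepsilon)n)^2$. Summing over the blocks proves Proposition A.3. ∎

### A.3 The Subset Rule: Proof of Lemma A.2(a)

In cases (a) and (b), both $D/k$ and $n/k$ tend to infinity. The inliers satisfy the hypothesis of Fact 4.1 w.h.p., and $\|\bar X_S-\mu\|^2\le4D/m$ w.h.p. We may therefore assume that
$$\|\theta-\bar X_S\|^2=O\big(\varepsilon(D+n)/n\big),\qquad\|\theta-\mu\|^2=O(\varepsilon D/k). \tag{6}$$

The thresholds $t_u$ are chosen to match the following tail bound.

**Claim A.5.** Let $1\le s\le s'$, $\rho\in[0,1]$ and $\|y\|^2\le sD$, and let $g\sim\mathcal N(0,I_D)$. Then
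$$\Pr\big[\|\sqrt\rho\,y+\sqrt{1-\rho}\,g\|^2\ge s'D\big]\le e^{-D(h(s')-h(s))}.$$

*Proof.* Put $\alpha=1-1/s'$ and $x=1+(s'-1)\rho$, so that $1-\alpha(1-\rho)=x/s'$. Then
$$\mathbb E\exp\Big(\frac\alpha2\|\sqrt\rho\,y+\sqrt{1-\rho}\,g\|^2\Big)=\Big(\frac{s'}x\Big)^{D/2}\exp\Big(\frac{(1-1/x)\|y\|^2}2\Big).$$
By Markov's inequality, $2/D$ times the logarithm of the probability is at most
$$-2h(s')+s-(\ln x+s/x).$$
The claim follows because $\ln x+s/x\ge\ln s+1$. ∎

**Claim A.6.** W.h.p., for all $0\le c\le k$ and all $A\subset S$,
$$\Big\|t_cD\,P_V+\sum_{i\in A}Y_iY_i^T\Big\|\le(1+\zeta/4)\,t_{c+|A|}D .$$

*Proof.* Let $a=|A|$ and $\delta=\zeta/16$. The matrix equals $HH^T$, where the $k+a$ columns of $H$ are the $Y_i$ for $i\in A$, together with $\sqrt{t_cD}$ times an orthonormal basis of $V$.

For a fixed unit vector $w$, the vector $Hw$ has the form in Claim A.5 with $s=t_c$. Take $s'=(1+\delta)t_{c+a}$. For every $x\ge1$,
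$$h((1+\delta)x)=h(x)+h(1+\delta)+\delta(x-1)/2\ge(1+\delta)h(x)+h(1+\delta).$$
Since $Dh(t)\ge kL$, this gives $D(h(s')-h(s))\ge Dh(1+\delta)+(1+\delta)aL$.

There are at most $n^a/a!\le e^k\varepsilon^{-a}$ sets $A$ of size $a$. Take a union bound over $c$, over $A$, and over a $\delta$-net of vectors $w$. The probability that $\|Hw\|^2\ge s'D$ for one of these choices is at most
$$(k+1)(3e/\delta)^ke^{-Dh(1+\delta)}\sum_{a\ge0}(3\varepsilon^\delta/\delta)^a=e^{O(k)-\Omega(D)}.$$
Otherwise $\|H\|^2\le(1-\delta)^{-2}s'D\le(1+4\delta)t_{c+a}D$. ∎

We can now verify goodness. For any weights $z$ and any $U$, the square roots of $\|\sum_Uz_ix_ix_i^T\|$ and $\|\sum_Uz_iY_iY_i^T\|$ differ by at most
$$\sqrt{|U|}\,\|\theta-\mu\|=o\big(\sqrt{t_{|U|}D}\big). \tag{7}$$
Here we used (6) and $t_u\ge2h(t_u)=2h(t)u/k$.

Call $w\in[0,1]^B$ *safe* if $\|\sum_Cw_jY_jY_j^T\|\le t_{|C|}D$ for every $C\subset B$. Each of these sums is then at most $t_{|C|}DP_V$ in the semidefinite order. Apply Claim A.6 with $C=U\cap B$ and $A=U\cap S$, followed by (7). This shows that $(\mathbf 1_S,w)\in\mathcal K$ for every safe $w$. Condition (i) follows, since every $t_c\ge1$.

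Conversely, if $z\in\mathcal K$, then (7) gives $\|\sum_Cz_jY_jY_j^T\|\le(1+\zeta)t_{|C|}D$ for every $C\subset B$. The case $C=B$ is (ii). These bounds also show that $(1-\zeta)z_B$ is safe, which gives (iii). ∎

### A.4 The Spectral Rule: Proof of Lemma A.2(b)

The hypothesis gives $\beta\ge\sqrt\gamma+\zeta$, $D=\Omega(n)$ and $\lambda=O(D)$. Let $\Gamma$ be the matrix with rows $X_i-\bar X_S$ for $i\in S$. Then $W=\Gamma^T\Gamma$ is a Wishart matrix with $m-1$ degrees of freedom. We have
$$\lambda-(\sqrt D+\sqrt{m-1})^2=D(\beta-\sqrt\gamma)^2/\beta=\Omega(D).$$
Hence there is a constant $c_0>0$ with $\lambda I-W\succeq c_0D\,I$ w.h.p. On this event, put $R=(\lambda I-W)^{-1}$.

The first part of the next claim is the resolvent calculation behind the spectral threshold. The second part shows that downweighting a few inliers does not disturb it.

**Claim A.7.** W.h.p., uniformly over unit vectors $u\in V$ and over $p\in[0,1]^S$ with $\|p\|^2\le k$,
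$$u^TRu=\frac{1+o(1)}{tD},\qquad\sum_{i\in S}p_i(\Gamma Ru)_i^2=o(1/D).$$

*Proof.* We first show that $\operatorname{tr}R=1/t+o(1)$. By passing to subsequences, assume that $\gamma$ converges.

If $\gamma\to0$, all but $o(D)$ eigenvalues of $R$ equal $1/\lambda$, and the others are $O(1/D)$. The assertion follows because $\lambda/D\to t$.

Otherwise we use the Marchenko–Pastur theorem [MP67]. For an $(m-1)\times D$ standard Gaussian matrix $H$, the spectral distribution of $HH^T/D$ approaches a law $\pi_\gamma$. For $y>(1+\sqrt\gamma)^2$, the integral $\int(y-x)^{-1}d\pi_\gamma(x)$ is the smaller root $g$ of
$$\gamma yg^2-(y+\gamma-1)g+1=0 .$$
At $y=\lambda/D=t(\beta+\gamma)/\beta$, the roots are $1/(\beta+\gamma)<\beta/(\gamma t)$. Since $W$ is distributed as $H^TH$,
$$\operatorname{tr}R=\frac{1-\gamma}y+\frac\gamma{\beta+\gamma}+o(1)=\frac1t+o(1)$$
in probability.

To obtain this w.h.p., cap the eigenvalues of $H^TH$ at $\lambda-c_0D$. The trace is then a function of $H$ with Lipschitz constant $O(\sqrt m\,D^{-3/2})=O(1/n)$, so Gaussian concentration applies.

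Given its eigenvalues, $R$ is rotationally invariant. For fixed $u$, the quantity $u^TRu$ is thus an $O(1/D)$-Lipschitz function of a uniform unit vector, with mean $\operatorname{tr}R/D$. It deviates by $\delta/D$ with probability at most $2e^{-\Omega(\delta^2D)}$. A $1/4$-net of the unit sphere of $V$, with $\delta\to0$ slowly, proves the first assertion.

For the second, define a norm on $\mathbb R^S$ by
$$\|w\|_*=\sup_p\Big(\sum_ip_iw_i^2\Big)^{1/2}\le\min\{\|w\|,\ k^{1/4}\|w\|_4\},$$
where $p$ ranges over the vectors in the claim. A uniform unit vector $w\in\mathbf 1^\perp$ has $\mathbb E\|w\|_4^4\le3/m$. So $\mathbb E\|w\|_*\le(3k/m)^{1/4}=o(1)$, and $\|w\|_*$ exceeds its mean by $\delta$ with probability at most $2e^{-\Omega(\delta^2m)}$.

Multiplying $\Gamma$ on the left by an independent uniform rotation of $\mathbf 1^\perp$ preserves its law and leaves $R$ unchanged. Hence the subspace $\Gamma RV\subset\mathbf 1^\perp$, of dimension at most $k$, is uniformly oriented. A $1/2$-net shows that w.h.p. $\|w\|_*=o(\|w\|)$ throughout this subspace. Finally, $\|\Gamma Ru\|^2\le\|W\|\|R\|^2=O(1/D)$. ∎

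By (6),
$$\sum_{i\in S}\|x_i-\Gamma_i\|^2+\sum_{j\in B}\|x_j-Y_j\|^2=O(\varepsilon D).$$
Consequently, the norms of
$$\sum_iz_ix_ix_i^T\qquad\text{and}\qquad W-\Gamma^T\operatorname{diag}(p_S)\Gamma+M(z) \tag{8}$$
differ by $o(D)$ whenever either one is $O(D)$.

**Condition (ii).** Let $z\in\mathcal K$ have $\|p\|^2\le k$. Let $u\in V$ be a top unit eigenvector of $M(z)$, and put $w=Ru$. Evaluating the second matrix in (8) at $w$ gives
$$w^TM(z)w\le w^T(\lambda I-W)w+\sum_Sp_i(\Gamma w)_i^2+o(D)\|w\|^2=u^TRu+o(1/D).$$
The left side is at least $\|M(z)\|(u^TRu)^2$. By Claim A.7, $\|M(z)\|\le(t+o(1))D$, which implies (ii).

**Conditions (i) and (iii).** In both conditions the new weights equal $1$ on $S$. Their outlier matrix $M$ has range in $V$ and satisfies $\|M\|\le(1-\zeta/2)tD$; for (iii) this uses the bound just proved. By Claim A.7,
$$\|R^{1/2}MR^{1/2}\|\le\|M\|\max_{u\in V,\ \|u\|=1}u^TRu\le1-\zeta/3 .$$
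Therefore $\lambda I-W-M\succeq(\zeta/3)(\lambda I-W)\succeq(\zeta c_0/3)D\,I$. By (8), the new weights lie in $\mathcal K$. ∎

### A.5 The Gram Rule: Proof of Lemma A.2(c)

Except with probability $O(n^2)e^{-\Omega(\delta^2D/n^2)}$, all $l\in S$ and $i\ne l$ satisfy
$$\big|\|Y_l\|^2-D\big|\le\delta D/n,\qquad|\langle Y_i,Y_l\rangle|\le\delta\sqrt D\,\|Y_i\|/n .$$
These bounds therefore hold w.h.p. for some $\delta\to0$.

The inliers are a strict majority, so the median defining $\nu_i$ lies between two values $\Delta_{il}$ with $l\in S$. Hence
$$\big|\nu_i-\|Y_i\|^2\big|\le\delta\big(D+2\sqrt D\|Y_i\|\big)/n .$$
Let $G_B$ be the Gram matrix of the $Y_j$ with $j\in B$. It follows that $\widehat G=(D\,I_S\oplus G_B)+E$, where
$$|E_{ij}|\le2\delta\big(D+\sqrt D\|Y_i\|+\sqrt D\|Y_j\|\big)/n .$$

Suppose that $z_i\|Y_i\|^2=O(D)$ for all $i$. Then every $\sqrt{z_iz_j}\,E_{ij}$ is $O(\delta D/n)$. So the top eigenvalue of $\operatorname{diag}(z)^{1/2}\widehat G\operatorname{diag}(z)^{1/2}$ is
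$$\max\Big\{D\max_{i\in S}z_i,\ \|M(z)\|\Big\}+o(D). \tag{9}$$
The supposition holds for every $z\in\mathcal K$, because the diagonal entries give $z_i\nu_i\le tD$. It also holds whenever $\|M(z)\|=O(D)$.

By (9), every $z\in\mathcal K$ has $\|M(z)\|\le(t+o(1))D$. Since $t>1$, (9) also shows that every $z$ with $\|M(z)\|\le(1-\zeta/2)tD$ lies in $\mathcal K$. Conditions (i)–(iii) follow. ∎

## B Omitted Details from Section 3: Lower Bounds

### B.1 From the Mean to the Spike

**Lemma B.1.** Let $Y_1,\dots,Y_n$ be random vectors with $\bar Y=\varepsilon v+G$, where $G\sim\mathcal N(0,I/n_0)$ is independent of $(v,\widetilde Y)$. Draw $\xi\sim\mathcal N(0,\sigma^2I)$ independently, and set $\mu=\xi-\varepsilon v$ and $X_i=\mu+Y_i$.

For every estimator $\widehat\mu$ there is a randomized function $\widehat v$ of $\widetilde Y$, computed with one call to $\widehat\mu$, such that
$$\mathbb E\|\widehat\mu-\mu\|^2=\frac{\alpha d}{n_0}+\varepsilon^2\,\mathbb E\|\widehat v-v\|^2,\qquad\text{where }\alpha=\frac{\sigma^2}{\sigma^2+1/n_0}.$$

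*Proof.* We have $X_i=\bar X+\widetilde Y_i$, and $\bar X=\xi+G$ is a Gaussian independent of $(v,\widetilde Y)$. So $\bar X$, and with it the whole sample, can be simulated from $\widetilde Y$. Set $\widehat v=(\alpha\bar X-\widehat\mu)/\varepsilon$. Then
$$\mu-\widehat\mu=(\xi-\alpha\bar X)+\varepsilon(\widehat v-v).$$
The first term is centered, is independent of $(\bar X,v,\widetilde Y)$, and has expected squared norm $\alpha d/n_0$. ∎

In the planted model, the lemma applies with $G=\bar Z$ and $n_0=n$. Given $\mu$, $B$ and the outliers, the inliers are independent draws from $\mathcal N(\mu,I)$. The construction is therefore a mixture of configurations.

*Proof of Proposition 3.4.* Since $d/m-d/n=kd/(nm)$, Lemma B.1 gives
$$\varepsilon^2\,\mathbb E\|\widehat v-v\|^2\le(1+a)\frac{kd}{nm}+(1-\alpha)\frac dn .$$
Divide by $\varepsilon^2\mathbb E\|v\|^2=\beta kd/n^2$ and take $\sigma$ large. ∎

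*Proof of Proposition 3.5.* Independently draw standard Gaussians $Z_1,\dots,Z_n$, a uniform $k$-set $B$, and $G\sim\mathcal N(0,I/m)$. Put
$$Y_i=Z_i-\bar Z_S+G,\qquad\varepsilon v=\bar Z-\bar Z_S .$$
Given $B$, the vectors $Y_i$ with $i\in S$ are independent standard Gaussians with sample mean $G$. They are independent of $(\bar Z_S,Z_B)$, and hence of $v$. In the construction of Lemma B.1, the outliers thus depend on the inliers only through $\bar X_S$.

The centered data $\widetilde Y=\widetilde Z$ are independent of $B$, and $\varepsilon v=-\frac1m\sum_S\widetilde Y_i$. Therefore $\mathbb E[v\mid\widetilde Y]=0$, and every $\widehat v$ satisfies
$$\varepsilon^2\,\mathbb E\|\widehat v-v\|^2\ge\mathbb E\|\bar Z-\bar Z_S\|^2=\frac{kd}{nm}.$$
Apply Lemma B.1 with $n_0=m$ and let $\sigma\to\infty$. ∎

### B.2 The Sharp Lower Bound

It remains to show that below the threshold, the data reveal almost nothing about $v$. Related impossibility results for sparse spikes appear in [BMV+18, BM19, NZ20]. We need a statement about the dense factor $v$ that holds for every sparsity $k=o(n)$, and we prove it directly.

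**Lemma B.2.** Fix $\beta,\delta>0$. Suppose that $\varepsilon\to0$, $d/k\to\infty$ and $d\,h(1+\beta)\le(1-2\delta)kL$. Then in the planted model, $\mathbb E\|\mathbb E[v\mid Y]\|^2=o(d/k)$.

*Proof of the lower bounds in Theorem 3.1.* For part 3, pass to a subsequence on which $t_*$ converges. If the limit is at most $2$, use (1).

Otherwise, fix $\beta>0$ with $1+\beta$ smaller than the limit. By Lemma B.2, every estimate of $v$ has mean squared error at least $(\beta-o(1))d/k$. Letting $\sigma\to\infty$ in Lemma B.1 gives
$$\mathcal R(n,k,d)\ge\frac dn+(\beta-o(1))\frac{kd}{n^2}=\frac dm+(\beta-1-o(1))\frac{kd}{n^2}.$$
Part 3 follows by letting $1+\beta$ approach the limit.

For part 2, first suppose that $(1-\eta)d_*/2\le d\le(1-\eta)d_*$. Then $t_*-2$ is at least a positive constant depending on $\eta$. The claim follows from part 3, applied with a smaller parameter.

For smaller $d$, choose an integer $j$ with $jd$ in this range. Estimating $j$ groups of coordinates separately shows that $\mathcal R(n,k,jd)\le j\,\mathcal R(n,k,d)$. Dividing the bound for dimension $jd$ by $j$ completes the proof. ∎

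*Proof of Lemma B.2.* Let $(B',v')$ be a fresh draw from the posterior given $Y$. Then $\mathbb E\|\mathbb E[v\mid Y]\|^2=\mathbb E\langle v,v'\rangle$. Put $\omega=k\langle v,v'\rangle/\beta$. Both $v$ and $v'$ have the prior as their marginal law, so $\mathbb E\omega^2\le d(d+2)$. It therefore suffices to show that $\Pr[\omega>\kappa d]\to0$ for each fixed $\kappa\in(0,1)$.

The likelihood ratio of $(B',v')$ against pure noise is
$$\Lambda_{B',v'}=\prod_{i\in B'}\exp\big(\langle v',Y_i\rangle-\|v'\|^2/2\big).$$
Let $\Lambda$ be its average over the prior. In the planted model, $\Pr[\Lambda\le\tau]\le\tau$ for every $\tau>0$. By Bayes' rule, every event $\mathcal E$ satisfies
$$\Pr[\mathcal E]\le\tau+\tau^{-1}\,\widetilde{\mathbb E}\big[\Lambda_{B',v'}\mathbf 1_{\mathcal E}\big], \tag{10}$$
where under $\widetilde{\mathbb E}$ the pair $(B',v')$ is drawn from the prior, independently of $(B,v,Y)$. So $\Pr[\mathcal E]\to0$ whenever the last expectation tends to zero.

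Put $C=B\cap B'$, $\rho=|C|/k$ and $s=\kappa/8$. We split according to the overlap $\rho$.

**Case of small overlap.** Let $\mathcal E=\{\beta\rho\le s,\ \omega>\kappa d\}$. Integrating out the noise turns $\Lambda_{B',v'}$ into $e^{|C|\langle v,v'\rangle}=e^{\beta\rho\omega}$. Under $\widetilde{\mathbb E}$, the variable $\omega$ is the inner product of two independent standard Gaussian vectors. The expectation in (10) is thus at most
$$e^{-s\kappa d}\,\widetilde{\mathbb E}e^{2s\omega}=e^{-s\kappa d}(1-4s^2)^{-d/2}\le e^{-\kappa^2d/16}.$$

**Case of large overlap.** Put $\delta'=2\delta h(1+\beta)/\beta$. Let $\mathcal F$ be the event that
$$\Big\|\sum_{i\in A}Y_i\Big\|^2\le(1+\delta')\,|A|\,(1+\beta|A|/k)\,d\qquad\text{for all }A\subset B .$$
Given $B$, each of these sums is a centered Gaussian with covariance $|A|(1+\beta|A|/k)I$. Hence $\Pr[\mathcal F^c]\le2^ke^{-\Omega(d)}\to0$.

Let $\mathcal E=\mathcal F\cap\{\beta\rho>s\}$. This event involves neither $v'$ nor the rows of $Y$ outside $B$. Integrating these out turns $\Lambda_{B',v'}$ into
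$$(1+\beta\rho)^{-d/2}\exp\Big(\frac{\beta\,\|\sum_{i\in C}Y_i\|^2}{2k(1+\beta\rho)}\Big).$$
On $\mathcal F$, the logarithm of this expression is at most
$$d\big(h(1+\beta\rho)+\delta'\beta\rho/2\big)\le(1+\delta)\rho\,d\,h(1+\beta)\le(1-\delta)|C|L,$$
where the first inequality uses the convexity of $h$.

Under the prior, $B'$ contains a given set $C$ with probability at most $\varepsilon^{|C|}=e^{-|C|L}$. Summing over the sets $C\subset B$ with $|C|>sk/\beta$, the expectation in (10) is at most $(2\varepsilon^{\delta s/\beta})^k\to0$.

The two cases and $\mathcal F^c$ together cover the event $\{\omega>\kappa d\}$. This proves the lemma. ∎
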